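\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\bJ}{\bm{J}}
\newcommand{\bW}{\bm{W}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bq}{\bm{q}}
\newcommand{\bc}{\bm{c}}
\newcommand{\btau}{\bm{\tau}}
\newcommand{\btheta}{\bm{\theta}}
\newcommand{\bbT}{\mathbb{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\sH}{\mathsf{H}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\artanh}{artanh}
\allowdisplaybreaks

\title{On the Cram\'er--Rao Bound of Super-Resolution\\ at and Just Below the Critical Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Super-resolution asks for the amplitudes and locations of point sources on the torus, given $N=2n+1$ trigonometric moments in white Gaussian noise. Its Fisher information matrix (FIM) is known to be uniformly well conditioned when the separation $\Delta$ exceeds $2/N$ by a fixed factor. We show that the Cram\'er--Rao lower bound (CRLB) of each individual parameter stays bounded beyond this limit, and we determine how far. With at most $n$ sources it is bounded whenever $\Delta\ge 1/(n+1)$, and the term $+1$ cannot be increased. With at most $\rho n$ sources and $1/\Delta=n+\beta\log N$, for fixed $0<\rho<1$ and $\beta\ge0$, the worst-case CRLB is bounded when $\beta<\cot(\pi\rho/2)/(2\pi)$ and grows as a power of $N$ when $\beta$ exceeds this value. In this regime we find in closed form the exponents of the worst-case CRLB and of the worst-case minimal eigenvalue of the FIM. The proofs relate the problem to logarithmic potentials on the circle.
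\end{abstract}

\section{Introduction}

Recovering a train of spikes from a few noisy low-frequency measurements is a basic task in spectral analysis, array processing and imaging. Its difficulty depends on the separation parameter $\alpha=N\Delta$, the product of the number of measurements and the minimal distance between the spikes.

Ferreira Da Costa and Mitra~\cite{FM} call the problem stable when the minimal eigenvalue of its Fisher information matrix (FIM) is bounded below independently of $N$. They proved stability for $\alpha\ge3.54$ and conjectured it for $\alpha>2$, which Hockmann~\cite{Hock} confirmed. They also pointed out that their notion is stronger than the customary one, which only asks that the Cram\'er--Rao lower bound (CRLB) of each parameter be bounded. This paper determines how much can be gained by using the customary notion, and how both quantities degrade as $\alpha$ crosses $2$.

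\subsection{Contributions and Organization of the Paper}

Section~\ref{sec:main} presents the model, the earlier work and the results. Theorem~\ref{thm:crit} bounds every individual CRLB by an absolute constant times the noise variance when there are at most $n$ sources and $\Delta\ge1/(n+1)$. This range includes $\alpha=2$ and is optimal. Theorem~\ref{thm:window} treats at most $\rho n$ sources, for a fixed $0<\rho<1$. It locates the worst-case transition at
\[
\alpha=2-\Big(\frac2\pi\cot\frac{\pi\rho}{2}+o(1)\Big)\frac{\log N}{N},
\]
and gives the exact growth exponents throughout the window $2-\alpha\asymp(\log N)/N$. Corollary~\ref{cor:l1} gives the form taken at $\alpha=2$ by the bound of~\cite{FM} on linear forms of the parameters.

Section~\ref{sec:pot} builds interpolating polynomials and the extremal potential behind the exponents. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper bounds and construct the matching examples. Section~\ref{sec:concl} concludes.

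\subsection{Notation and Definitions}

Let $\bbT=\mathbb R/\mathbb Z$, $e(t)=e^{2\pi it}$ and $x^+=\max(x,0)$. Throughout,
\[
N=2n+1\ge3,\qquad L=\log N,\qquad R=e^{-1/N}.
\]
We write $A\lesssim B$ for $A=O(B)$, and $A\asymp B$ if also $B\lesssim A$. A function on $\bbT$ is \emph{symmetric decreasing} if it is even and non-increasing on $[0,\frac12]$. An example is the Poisson kernel
\[
p_y(t)=\frac{\sinh2\pi y}{\cosh2\pi y-\cos2\pi t},\qquad y>0.
\]
The \emph{potential} of a density $\mu$ on $\bbT$ is
\[
U^\mu(z)=\int_\bbT\log|z-e(t)|\,\mu(t)\,dt .
\]
The potential of a constant vanishes on $|z|\le1$. We often use the following fact. For a polynomial of degree at most $2N$ and $1\le p\le\infty$, the $L_p$ mean on $|z|=1$ is at most $R^{-2N}=e^2$ times the $L_p$ mean on $|z|=R$.

For $\btau\in\bbT^r$, $\Delta(\btau)$ is the least distance on $\bbT$ between two of its entries. As in~\cite{FM}, the \emph{sensitivity matrix} $\bW=\bW(\btau)\in\mathbb C^{N\times2r}$ acts on $\bu=(a_1,\dots,a_r,b_1,\dots,b_r)$ by
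\begin{equation}\label{eq:W}
(\bW\bu)_k=\frac1{\sqrt N}\sum_{\ell=1}^r(a_\ell-2\pi ikC_Nb_\ell)\,e(-k\tau_\ell)
\end{equation}
for $|k|\le n$. Here $C_N=\sqrt{3/(\pi^2(N^2-1))}\asymp1/N$, so that the columns have unit norm.

\section{The Stability of Individual Parameters}\label{sec:main}

\subsection{Signal Model}

We keep the model of~\cite{FM}. There are $r\le n$ sources with distinct locations $\tau_\ell$ and complex amplitudes satisfying $1\le|c_\ell|\le\kappa$. One observes
\[
y_k=\frac1{\sqrt N}\sum_{\ell=1}^rc_\ell\,e(-k\tau_\ell)+w_k,\qquad|k|\le n,
\]
where the noise is white and Gaussian with variance $\sigma^2$. The FIM of the normalized parameters $\btheta=(\bc,C_N^{-1}\btau)$ is
\begin{equation}\label{eq:J}
\bJ(\btheta)=\sigma^{-2}\diag(\bm1,\bc)^\sH\,\bW^\sH\bW\diag(\bm1,\bc).
\end{equation}
It is invertible because $2r\le N$. The CRLB of the linear form $\bq^\sH\btheta$ is $\bq^\sH\bJ^{-1}\bq$.

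\subsection{Known Resolution Limits}

The eigenvalue bounds of~\cite{FM,Hock} come from bandlimited minorants and Poisson summation; see~\cite{GFL} for recent weighted and multivariate uses of this method. Hockmann's bound requires $n\Delta>1$, and its constant vanishes as $n\Delta\to1$. Exponential ill-conditioning at a fixed factor below the critical separation goes back to Moitra~\cite{Moitra}, and exponential rates for Fourier submatrices and Vandermonde matrices are studied in~\cite{Barnett,SU}. The CRLB of a fixed number of colliding sources is analyzed in~\cite{Lee,Wen}. These works do not determine the worst-case CRLB when $\alpha\to2$ and the number of sources grows with $N$.

The closest classical result concerns known locations. Ingham's $\ell_2$ inequality for separated exponential sums fails on an interval of critical length~\cite{Ing36}, but each single coefficient is still controlled there~\cite{Ing50,Mordell}. The upper bound in Theorem~\ref{thm:crit} is an analogue for unknown locations. Its proof adapts to double zeros the idea of rounding and interlacing from that classical theory. We know of no earlier counterpart of Theorem~\ref{thm:window}.

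\subsection{The Worst-Case Cram\'er--Rao Bound}

\begin{definition}[Worst-Case Bounds]
For $r_0\le n$, let
\begin{align*}
\cB_N(r_0,\Delta)&=\sigma^{-2}\sup_{\btheta}\max_i\,[\bJ(\btheta)^{-1}]_{ii},\\
\Lambda_N(r_0,\Delta)&=\sigma^{2}\inf_{\btheta}\lambda_{\min}(\bJ(\btheta)),
\end{align*}
where $\btheta$ has at most $r_0$ sources and $\Delta(\btau)\ge\Delta$.
\end{definition}

Stability in the sense of~\cite{FM} means that $\Lambda_N$ is bounded below. Stability of the individual parameters means that $\cB_N$ is bounded above.

\begin{theorem}[At Most $n$ Sources]\label{thm:crit}
There are absolute constants $C,c>0$ such that, for every odd $N\ge3$ and every $0<\eta\le1$,
\[
\cB_N\Big(n,\frac1{n+1}\Big)\le C,\qquad
\cB_N\Big(n,\frac1{n+1+\eta}\Big)\ge cN^{4\eta}.
\]
\end{theorem}

With fewer sources, a logarithmic number of moments can be spared. For $0<\rho<1$, put
\[
\beta_*(\rho)=\frac1{2\pi}\cot\frac{\pi\rho}2 .
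\]
Set $\gamma(\beta,\rho)=0$ for $0\le\beta\le\beta_*$. For $\beta>\beta_*$, set
\begin{equation}\label{eq:gamma}
\gamma(\beta,\rho)=4\beta\artanh S-\frac2\pi\arctan(2\pi\beta S),
\end{equation}
where $S=\sin(\pi\rho/2)\sqrt{1-\beta_*^2/\beta^2}$. The function $\gamma$ is continuous. It is positive for $\beta>\beta_*$, because $\arctan x<x$ for $x>0$ and $\artanh S>S$. Near the threshold it has order $(\beta-\beta_*)^{3/2}$.

\begin{theorem}[The Transition Window]\label{thm:window}
Fix $0<\rho<1$ and $\beta\ge0$, and let $\Delta_N=1/(n+\beta\log N)$. As $N\to\infty$,
\begin{align*}
\cB_N(\rho n,\Delta_N)&=N^{\gamma(\beta,\rho)+o(1)},\\
\Lambda_N(\rho n,\Delta_N)&=N^{-1-\gamma(\beta,\rho)+o(1)}.
\end{align*}
If $\beta<\beta_*(\rho)$, then moreover $\cB_N(\rho n,\Delta_N)=O(1)$.
\end{theorem}

A matrix of size $2r\le N$ with bounded entries has norm $O(N)$. Thus, for $\beta<\beta_*$, the two notions of stability are as far apart as they can be, up to a factor $N^{o(1)}$.

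By~\cite[Prop.~2]{FM}, stability of the FIM amounts to bounding the CRLB of $\bq^\sH\btheta$ by a multiple of $\|\bq\|_2^2$. At the critical separation, the norm has to change.

\begin{corollary}[Linear Forms]\label{cor:l1}
If $r\le n$ and $N\Delta(\btau)\ge2$, then $\bq^\sH\bJ^{-1}\bq\le C\sigma^2\|\bq\|_1^2$ for all $\bq$, with an absolute constant $C$. The statement is false if $\|\bq\|_1$ is replaced by $\|\bq\|_p$ for any $p>1$.
\end{corollary}

\begin{proof}
We have $2/N>1/(n+1)$, and the entries of a positive definite matrix are bounded by its largest diagonal entry. So Theorem~\ref{thm:crit} gives the inequality. For the second claim we may assume $1<p\le2$. Since $\|\bq\|_p^2\le N^{2/p-1}\|\bq\|_2^2$, the inequality would give $\Lambda_N(n/2,1/n)\gtrsim N^{1-2/p}$. This contradicts Theorem~\ref{thm:window} with $\beta=0$.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:crit} and~\ref{thm:window}}

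By~\eqref{eq:J}, both worst cases occur at $\bc=\bm1$, so they do not depend on $\kappa$ or $\sigma$. The matrix $\bW^\sH\bW$ is real, and
\begin{equation}\label{eq:var}
[(\bW^\sH\bW)^{-1}]_{ii}=\max_{\|\bW\bu\|_2=1}|u_i|^2,
\end{equation}
where the maximum is attained at a real $\bu$. We need two statements about $\bW$. In their second parts, $\rho$, $\beta$ and $\Delta_N$ are as in Theorem~\ref{thm:window}, $\gamma=\gamma(\beta,\rho)$, and $N$ is large.

\begin{proposition}[Upper Bounds]\label{prop:upper}
Let $\bu$ be real with $\|\bW\bu\|_2=1$. The following hold uniformly in $\bu$ and $\btau$.
\begin{enumerate}
\item If $r\le n$ and $\Delta(\btau)\ge1/(n+1)$, then $\|\bu\|_\infty=O(1)$.
\item Let $r\le\rho n$ and $\Delta(\btau)\ge\Delta_N$. Then $\|\bu\|_\infty=O(1)$ if $\beta<\beta_*$, and $\|\bu\|_\infty\le N^{\gamma/2+o(1)}$ if $\beta\ge\beta_*$.
\end{enumerate}
\end{proposition}

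\begin{proposition}[Examples]\label{prop:lower}
For large $N$, each of the following holds for some $\btau$ and $\bu$ with $\|\bW\bu\|_2\le1$.
\begin{enumerate}
\item Given $0<\eta\le1$: $r=n$, $\Delta(\btau)=1/(n+1+\eta)$, and $\|\bu\|_\infty\gtrsim N^{2\eta}$, uniformly in $\eta$.
\item Given $\varepsilon>0$: $r=\lfloor\rho n\rfloor$, $\Delta(\btau)\ge\Delta_N$, and $|b_\ell|\ge N^{\gamma/2-\varepsilon}$ for $\gtrsim N$ indices $\ell$.
\end{enumerate}
\end{proposition}

These propositions and~\eqref{eq:var} give all the claims about $\cB_N$. Small values of $N$ in Theorem~\ref{thm:crit} are covered by $\cB_N\ge1$. Taking the trace of $\bJ^{-1}$ gives $\Lambda_N\ge1/(N\cB_N)$. The second example gives $\Lambda_N\le\|\bu\|_2^{-2}\lesssim N^{-1-\gamma+2\varepsilon}$. \qed

The theorems also hold for the FIM of the $3r$ real parameters $(\Re\bc,\Im\bc,C_N^{-1}\btau)$ under circular noise. Its quadratic form is twice a restriction of~\eqref{eq:J}, and at $\bc=\bm1$ it has $2\sigma^{-2}\bW^\sH\bW$ as a direct summand.

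\section{Relationship with Logarithmic Potentials}\label{sec:pot}

\subsection{Polynomials with Prescribed Double Zeros}

The first lemma replaces a density by point masses.

\begin{lemma}\label{lem:cells}
Let $I_j$ be arcs with disjoint interiors. Let $\mu_j$ be a density on $I_j$ with $\mu_j\asymp N$ and mass $k_j\in\{1,2\}$. Let $s_j\in I_j$ be within $O(1/(NL))$ of the barycenter of $\mu_j$. If $|z|\le1$ and $z$ is at distance $\gtrsim1/N$ from every $e(I_j)$, then
\[
\sum_j\big|k_j\log|z-e(s_j)|-U^{\mu_j}(z)\big|=O(1).
\]
Moreover, $U^{\mu_j}(e(s_j))=-k_jL+O(1)$.
\end{lemma}

\begin{proof}
Order the arcs by their distance $D_j$ to $z$. Their lengths are $\asymp1/N$, so $D_j\gtrsim j/N$. By Taylor's formula at $s_j$, the $j$th term is
\[
O\Big(\frac1{NLD_j}+\frac1{N^2D_j^2}\Big)=O\Big(\frac1{jL}+\frac1{j^2}\Big),
\]
and there are $O(N)$ terms. The last claim follows by rescaling $I_j$ by the factor $N$.
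\end{proof}

In the rest of this subsection, $m$ is an integer with $n<m\le N$, and we assume $r\le n$ and $\Delta(\btau)\ge1/m$. All constants are absolute. Let $I_\ell$ be the arc of length $1/m$ centered at $\tau_\ell$. Let $\Omega$ be the complement of these arcs. The \emph{gap density} $\mu_0=2m\,1_\Omega$ has mass $2m-2r\ge2$.

\begin{lemma}[Completion]\label{lem:complete}
Let $0\le\omega\le\mu_0$ have integer mass $s<2m-2r$. There are a polynomial $P$ and a holomorphic function $H$ on the unit disc such that:
\begin{enumerate}
\item $P$ has degree $2m-s$, all its zeros are on the unit circle, it vanishes at least twice at each $e(\tau_\ell)$, and $P(0)=1$;
\item $H(0)=1$, and $H$ takes values in an open half-plane whose boundary contains $0$;
\item $|P|\asymp|H|\exp(-U^\omega)$ on $|z|\le R$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\Gamma(t)=\int_0^t(\mu_0-\omega)$ and $k=\Gamma(1)$. Choose $0=t_0<\dots<t_{k-1}<1$ with $\Gamma(t_j)=j$. Define
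\begin{align*}
P(z)&=\prod_{\ell}(1-ze(-\tau_\ell))^2\prod_{j}(1-ze(-t_j)),\\
\log H(z)&=\sum_j\log(1-ze(-t_j))\\
&\qquad-\int_0^1\log(1-ze(-t))\,d\Gamma(t).
\end{align*}
The function $\xi(t)=\Gamma(t)-\#\{j\ge1:t_j\le t\}$ takes values in $[0,1]$, with $\xi(0)=0$ and $\xi(1)=1$. Integration by parts gives
\[
\log H(z)=\pi i\int_0^1\Big(\frac{e(t)+z}{e(t)-z}-1\Big)\xi(t)\,dt .
\]
Hence $\arg H+\pi\int\xi$ is the Poisson integral of $\pi\xi$, and lies in $(0,\pi)$. Finally, since constants have zero potential,
\begin{equation}\label{eq:PH}
\log\Big|\frac PH\Big|+U^\omega=\sum_\ell\Big(2\log|z-e(\tau_\ell)|-U^{2m1_{I_\ell}}\Big).
\end{equation}
This is $O(1)$ on $|z|\le R$ by Lemma~\ref{lem:cells}.
\end{proof}

The half-plane property has three standard consequences. The Taylor coefficients of $H$ and $1/H$ have modulus at most $2$. The function $\log|H|$ is conjugate to a bounded function, so it has bounded $L_2$ means. By the Schwarz--Pick lemma,
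\begin{equation}\label{eq:harnack}
|H(z')|\lesssim(1+N|z-z'|)^2|H(z)|,\quad|z|=|z'|=R.
\end{equation}

\begin{lemma}[Interpolation]\label{lem:dual}
For each $\ell$ there are trigonometric polynomials $F_0,F_1$ of degree at most $m-1$ that vanish twice at all the other sources, and for which $(F_i,C_NF_i')(\tau_\ell)$ equals $(1,0)$ and $(0,1)$, respectively. They satisfy
\begin{equation}\label{eq:norms}
\|F_i\|_{L_2(\bbT)}\lesssim N^{-1/2},\qquad\|F_i\|_{L_1(\bbT)}\lesssim L/N .
\end{equation}
\end{lemma}

\begin{proof}
Translate so that $\tau_\ell=0$, and use the construction above with $\omega=0$. The only $t_j$ interior to $I_\ell$ is $t_0=0$. So $P=(z-1)^3Q$ with $\deg Q=2m-3$, and $H$ extends holomorphically near $1$ with a simple zero there. Letting $z\to1$ in~\eqref{eq:PH} and using both parts of Lemma~\ref{lem:cells} gives
\[
|Q(1)|\asymp N^2|H'(1)|.
\]

On $I_\ell$ the function $\xi$ takes only the values $0$ and $1$. The Herglotz measure $\varsigma\ge0$ of $H$ therefore vanishes near $1$. Since $H(1)=0$, there is a unimodular $\lambda$ such that
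\begin{align*}
\lambda H(z)&=\int\Big(\frac{\zeta+z}{\zeta-z}-\frac{\zeta+1}{\zeta-1}\Big)d\varsigma(\zeta)\\
&=-2(z-1)\int\frac{\zeta-1}{\zeta-z}\,\frac{d\varsigma(\zeta)}{|\zeta-1|^2}.
\end{align*}
Normalize $|\zeta-1|^{-2}d\varsigma$ to a probability measure $\varsigma_1$. Then
\[
E(z):=\frac{H(z)}{H'(1)(z-1)^2}=\frac1{z-1}+\int\frac{d\varsigma_1(\zeta)}{\zeta-z}.
\]
By Minkowski's inequality, $E$ has $L_2$ mean $O(\sqrt N)$ and $L_1$ mean $O(L)$ on $|z|=R$.

On that circle, $Q_0=Q/Q(1)$ and $Q_1=N(z-1)Q_0$ satisfy $|Q_0|\lesssim|Q_1|\asymp|E|/N$. Hence the trigonometric polynomials $\tilde F_i(t)=e(-(m-1)t)Q_i(e(t))$ obey~\eqref{eq:norms}. We have $\tilde F_1(0)=0$, $\tilde F_1'(0)=2\pi iN$ and $\tilde F_0(0)=1$. Also $|\tilde F_0'(0)|\lesssim N^{3/2}\|\tilde F_0\|_{L_2}\lesssim N$. So $F_0$ and $F_1$ are obtained as combinations of $\tilde F_0,\tilde F_1$ with bounded coefficients.
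\end{proof}

\subsection{The Extremal Profile}

The function $h$ below is used for both bounds on the exponent. In the examples, the coefficient attached to a point $t$ will have size close to $N^{h(t)}$.

\begin{lemma}\label{lem:profile}
Let $0<\rho<1$, $\beta>\beta_*(\rho)$ and $x_1=\rho/2$. Define $x_0\in(0,x_1)$ by $\sin\pi x_0=S$. There is a bounded symmetric decreasing function $h$ on $\bbT$ with the following properties.
\begin{enumerate}
\item $h(0)=\gamma(\beta,\rho)/2$. Also $h=0$ for $x_0\le|x|<x_1$, and $h=-\frac12$ for $x_1<|x|\le\frac12$.
\item The derivative of $h^+$ is H\"older continuous of order $\frac12$.
\item Let $\Phi(x,y)=2\pi\beta y+p_y*h(x)$. As $y\to0$, $\partial_y\Phi\to0$ locally uniformly on $|x|<x_0$, and $\Phi(x,y)\le h^+(x)+o(y)$ uniformly on $\bbT$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\Im w>0$ let
\[
\Psi(w)=2\pi\beta\,\frac{\sin\pi w\,\sqrt{\sin^2\pi w-S^2}}{\sin^2\pi w-\sin^2\pi x_1},
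\]
with the branch for which $\Psi\to2\pi\beta$ at $i\infty$. This function is holomorphic and $1$-periodic. Since $\sin^2\pi x_1-S^2=(\cos\pi x_1)^2/(2\pi\beta)^2$, its residues at $\pm x_1$ are $\pm1/(2\pi)$.

Put $\Phi(x,y)=\Im\int_{x_0}^{x+iy}\Psi$, so that $\partial_y\Phi=\Re\Psi$ and $\partial_x\Phi=\Im\Psi$. Then $\Phi-2\pi\beta y$ is bounded, harmonic, periodic and even in $x$. It is therefore the Poisson integral of $h:=\Phi(\cdot,0)$.

On $(0,x_0)$, $\Psi$ is purely imaginary with negative imaginary part, and it vanishes like a square root at $x_0$. It is real and negative on $(x_0,x_1)$, and real on $(x_1,1-x_1)$. The pole at $x_1$ makes $h$ drop by $\frac12$. This gives the shape of $h$, the regularity of $h^+$, and the limit of $\partial_y\Phi$. Integrate $-\Im\Psi$ over $(0,x_0)$ and substitute $t^2=1-\cos^2\pi x_0/\cos^2\pi x$. The result is
\[
h(0)=2\beta\int_0^S\Big(\frac1{1-t^2}-\frac1{1+(2\pi\beta t)^2}\Big)dt=\frac\gamma2 .
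\]

For the last inequality, note that near $x_1$
\[
\Phi(x,y)=\frac{\arg(x+iy-x_1)-\pi}{2\pi}+O(y).
\]
If $|x-x_1|\le\epsilon$ and $y\le\epsilon$, the fraction is at most $-y/(4\pi\epsilon)$. So $\Phi\le0$ there once $\epsilon$ is fixed small enough. For $x_1+\epsilon\le|x|\le\frac12$, $\Phi\to-\frac12$ uniformly. For $|x|\le x_1-\epsilon$, $\partial_y\Phi$ is continuous up to $y=0$, where it is non-positive.
\end{proof}

\section{Proof of Proposition~\ref{prop:upper}}\label{sec:upper}

Let $B=\|\bu\|_\infty$. Define a real distribution $\nu$ on $\bbT$ by
\[
\langle\nu,F\rangle=\sum_\ell\big(a_\ell F(\tau_\ell)+C_Nb_\ell F'(\tau_\ell)\big),
\]
and let $\nu_k=\langle\nu,e(-k\,\cdot)\rangle$. Split it as $\nu=\overline{\nu_+}+g+\nu_+$, where $g$ carries the frequencies $|k|\le n$ and $\nu_+$ those with $k>n$. By~\eqref{eq:W}, $\|g\|_{L_2}=\sqrt N$. We collect the unobserved moments in
\[
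f(z)=\sum_{k\ge0}f_kz^k,\qquad f_k=\nu_{n+1+k}/N,\qquad|z|<1.
\]
Write $m=n+d$. Pairing $\nu$ with the polynomials of Lemma~\ref{lem:dual} returns $a_\ell$ and $b_\ell$. Therefore
\begin{equation}\label{eq:B}
B\lesssim1+L\sum_{0\le k<d-1}|f_k| .
\end{equation}
For $d=1$ the sum is empty, which proves the first part.

From now on $r\le\rho n$, $d=\lfloor\beta L\rfloor+1$, and $N$ is large. Constants may depend on $\beta$ and $\rho$, and all estimates are uniform in $\btau$ and $\bu$.

\subsection{The Function $f$ Is Small in the Gaps}

\begin{lemma}\label{lem:small}
There is a set $K\subset\bbT$ of measure at least $1-\rho-o(1)$ such that $|f(R\,e(t))|\le L^4N^{-1/2}$ for $t\in K$.
\end{lemma}

\begin{proof}
Let $q=\lfloor N/L\rfloor$. Among the densities $0\le\omega\le\mu_0$ of mass $2d+2q$, choose one maximizing $\int U^\omega(e(t))\,\omega(t)\,dt$. This is a constrained equilibrium problem of the kind studied in~\cite{DS}. A maximizer exists because the constraint set is weakly compact in $L_2$ and the logarithmic kernel defines a compact operator.

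By first-order optimality there is a level $U_0$ such that $U^\omega\ge U_0$ a.e.\ on $\{\omega>0\}$ and $U^\omega\le U_0$ a.e.\ on $\Omega'=\{\omega<\mu_0\}$. The potential is continuous, harmonic off the support of $\omega$, and tends to $+\infty$ at infinity. So $U^\omega\ge U_0$ on all of $\mathbb C$. We also have $|\Omega'|\ge1-\rho-(d+q)/m$.

The function $\log|R-e(t)|-\log|1-e(t)|$ has mean zero and is at least $-1/(2N)$, so its $L_1$ norm is at most $1/N$. As $\omega\le2N$, we get $U^\omega(z)\le U_0+2$ at $z=R\,e(t)$, for a.e.\ $t\in\Omega'$. Fix such a point $z$.

Let $P$ be given by Lemma~\ref{lem:complete} for this $\omega$. It has degree $2n-2q$. By~\eqref{eq:harnack},
\[
|P(z')|\lesssim(1+N|z-z'|)^2|P(z)|\quad\text{for }|z'|=R.
\]
Multiply $P$ by the square of a Dirichlet kernel centered at $t$:
\[
G(z')=P(z')\Big(\frac1q\sum_{0\le k<q}(z'e(-t))^k\Big)^2 .
\]
The bracket is at least $1/e$ at $z$ and is $O(1/(1+q|z-z'|))$ on $|z'|=R$. Hence $|G|\lesssim L^2|G(z)|$ on that circle, and so also on the unit circle.

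The polynomial $G$ vanishes twice at each source, so $G\nu=0$. Its degree is at most $2n$. Thus $G\nu_+$ has only frequencies above $n$, while $G\overline{\nu_+}$ has none. So $G\nu_+$ is the part of $-Gg$ with frequencies above $n$, that is,
\[
NG(z)f(z)=-\int_\bbT\frac{G(e(s))\,g(s)\,e(-(n+1)s)}{1-ze(-s)}\,ds .
\]
It follows that, for a.e.\ $t\in\Omega'$,
\[
|f(R\,e(t))|\lesssim\frac{L^2}N\int_\bbT\frac{|g(s)|\,ds}{|1-R\,e(t-s)|}.
\]
By Young's inequality, the right side has $L_2(\bbT)$ norm $O(L^3N^{-1/2})$. Chebyshev's inequality completes the proof.
\end{proof}

\subsection{The Case $\beta<\beta_*$}

We may assume $B\ge1$. Summing the series of $f$ source by source gives, on $|z|=R$,
\[
|f(z)|\lesssim\frac BN\sum_\ell\frac1{|z-e(\tau_\ell)|}\lesssim BL .
\]
Together with Lemma~\ref{lem:small}, this shows that
\[
\log|f(R\,e(t))|\le\log(BL^4)+O(1)-\tfrac L2\,1_K(t).
\]

For fixed $y$ we have $p_y*1_K\ge A(y)-o(1)$ everywhere, where $A(y)=\int_{\rho/2}^{1-\rho/2}p_y$. As $y\to0$,
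\[
\frac{A(y)}y\to\int_{\rho/2}^{1-\rho/2}\frac{\pi\,dt}{\sin^2\pi t}=4\pi\beta_* .
\]
We can therefore fix $y,\delta>0$ with $A(y)/2>2\pi\beta y+\delta$. By subharmonicity of $\log|f|$, we have $|f|\lesssim BL^4N^{-2\pi\beta y-\delta}$ on $|z|=Re^{-2\pi y}$. Cauchy's estimate gives $|f_k|\lesssim BL^4N^{-\delta}$ for $k<d$. Now~\eqref{eq:B} reads $B\le O(1)+o(B)$, so $B=O(1)$.

\subsection{The Case $\beta\ge\beta_*$}

\emph{Step 1: reduction to a polynomial of degree less than $d$.}
Let $P$ be given by Lemma~\ref{lem:complete} with $\omega=0$. The properties of $H$ give
\begin{equation}\label{eq:Pbounds}
\|P\|_{L_2}\lesssim\sqrt N,\qquad\int_\bbT\log^+|P(R\,e(t))|\,dt=O(1),
\end{equation}
and $|P(z)|\gtrsim1-|z|$ for $|z|\le R$. The zeros of $P$ are on the circle, so $\tilde P(t)=\lambda e(-mt)P(e(t))$ is real for some unimodular $\lambda$. Define
\[
\phi(z)=\frac1{2N}\int_\bbT\frac{e(t)+z}{e(t)-z}\,\tilde P(t)g(t)\,dt .
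\]
Since $\|\tilde Pg\|_{L_1}\lesssim N$, we have $|\phi(z)|\lesssim1/(1-|z|)$, and the $L_1$ mean of $\phi$ on $|z|=R$ is $O(L)$.

On the unit circle, $\phi+\bar\phi=\tilde Pg/N$. Since $\tilde P\nu=0$, the distribution $T=\tilde P\nu_+/N+\phi$ satisfies $T+\bar T=0$. Its frequencies are at least $1-d$, hence also at most $d-1$. So $T$ is a Laurent polynomial with $|T(1/\bar z)|=|T(z)|$, and
\begin{equation}\label{eq:T}
T(z)=\lambda z^{1-d}P(z)f(z)+\phi(z),\qquad0<|z|<1.
\end{equation}

Put $v(t)=L^{-1}\log^+|T(R\,e(t))|$. The polynomial $z^{d-1}T$ is bounded by $N^{\max v}$ on $|z|\le R$. By~\eqref{eq:T}, $|f|\lesssim d^2N^{\max v}$ on $|z|=e^{-1/d}$. Cauchy's estimate and~\eqref{eq:B} then give
\begin{equation}\label{eq:Bv}
B\le N^{\max v+o(1)} .
\end{equation}

\emph{Step 2: an inequality for $v$.}
On $|z|=R$ we have $|Pf|\le|T|+|\phi|$. Use this off $K$, and use Lemma~\ref{lem:small} on $K$. We obtain
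\[
L^{-1}\log|Pf|\le v-\tfrac121_K+L^{-1}\log\big(L^4(1+|P|)(1+|\phi|)\big).
\]
The last term is non-negative and has mean $o(1)$, by~\eqref{eq:Pbounds} and Jensen's inequality.

Fix $y>0$. Subharmonicity of $\log|Pf|$ and~\eqref{eq:T} give, on the circle $|z|=Re^{-2\pi y}$,
\[
L^{-1}\log^+|T|\le\big(2\pi\beta y+p_y*(v-\tfrac121_K)\big)^++o(1).
\]
The same bound holds on the reflected circle, and $\log^+|T|$ is subharmonic between the two. Therefore
\begin{equation}\label{eq:v}
v\le k_y*\big(2\pi\beta y+p_y*(v-\tfrac121_K)\big)^++o(1).
\end{equation}
Here $k_y$ is the sum of the densities of harmonic measure on the two circles, seen from the point $R$.

In the coordinate $z=e(w)$, $k_y$ is the law modulo $1$ of the horizontal displacement of a Brownian motion leaving the strip $|\Im w|<y+1/(2\pi N)$. This displacement is a mixture of centered Gaussians, with total variance at most $4y^2$ for large $N$. In particular, $k_y$ is a symmetric decreasing probability density.

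\emph{Step 3: symmetrization.}
We use Baernstein's star function $\varphi^\star(s)=\sup_{|A|=s}\int_A\varphi$. Write $\varphi\prec\psi$ if $\varphi^\star\le\psi^\star$ on $[0,1]$. From the definition, this relation is preserved by adding constants and by taking positive parts. Two such relations can be added if their right sides are symmetric decreasing. For continuous functions, $\varphi\prec\psi$ implies $\max\varphi\le\max\psi$.

Let $^\#$ denote symmetric decreasing rearrangement. For bounded functions and a symmetric decreasing kernel $k\ge0$, the rearrangement inequality on the circle~\cite{BT} states that
\[
\int\varphi_1\,(k*\varphi_2)\le\int\varphi_1^\#\,(k*\varphi_2^\#).
\]
Take $\varphi_1=1_A$, and note that $k*1_A^\#$ is a positive mixture of indicators of centered arcs. It follows that $\varphi\prec\psi$ implies $k*\varphi\prec k*\psi$ whenever $\psi$ is symmetric decreasing.

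Fix $\rho'\in(\rho,1)$ and $\delta,\varepsilon>0$. Let $h$ be the profile of Lemma~\ref{lem:profile} for $(\beta+\delta,\rho')$. For large $N$ we have $|K|\ge1-\rho'$, so $-\frac121_K\prec h-h^+$. Let $M$ be the least real number with $v\prec h^++M$, and suppose that $M\ge\varepsilon$. Then $v-\frac121_K\prec h+M$. By Lemma~\ref{lem:profile}, for all small $y$,
\[
2\pi\beta y+p_y*(v-\tfrac121_K)\prec h^++M-3\delta y .
\]
If $3\delta y\le\varepsilon$, the right side is non-negative, so the left side may be replaced by its positive part.

The regularity of $h^+$ and the variance bound give $k_y*h^+\le h^++O(y^{3/2})$. Fix $y$, independently of $N$, so small that this error is also at most $\delta y$. Then~\eqref{eq:v} yields
\[
v\prec h^++M-2\delta y+o(1),
\]
which contradicts the choice of $M$ for large $N$. Thus $M<\varepsilon$, and $\max v\le\gamma(\beta+\delta,\rho')/2+\varepsilon$. Let $\delta,\varepsilon\to0$ and $\rho'\to\rho$, and apply~\eqref{eq:Bv}. \qed

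\section{Proof of Proposition~\ref{prop:lower}}\label{sec:lower}

\subsection{From Densities to Test Vectors}

Let $\mu\asymp N$ be a density of total mass $N+1$. Cut $\bbT$ into \emph{source cells} of mass $2$ and \emph{empty cells} of mass $1$. In each cell choose a point within $O(1/(NL))$ of the barycenter. Call these points $\tau_\ell$ and $t_j$, respectively.

\begin{lemma}\label{lem:test}
For large $N$ there is a vector $\bu$ such that
\[
|b_\ell|\asymp e^{-U^\mu(e(\tau_\ell))},\qquad
\|\bW\bu\|_2^2\lesssim\sum_je^{-2U^\mu(e(t_j))}.
\]
\end{lemma}

\begin{proof}
Let $P(z)=\prod_\ell(z-e(\tau_\ell))^2\prod_j(z-e(t_j))$, of degree $2n+2$. Each chosen point is at distance $\gtrsim1/N$ from the other cells. By Lemma~\ref{lem:cells}, at a zero $\zeta$ of multiplicity $k$,
\[
|P^{(k)}(\zeta)|\asymp N^ke^{U^\mu(\zeta)}.
\]

Let $F$ be a trigonometric polynomial of degree at most $n$, and put $Q(e(t))=e(nt)F(t)$. Since $\deg Q\le\deg P-2$, the residues of $NQ/P$ sum to zero. This identity has the form
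\[
\sum_\ell\big(a_\ell F(\tau_\ell)+C_Nb_\ell F'(\tau_\ell)\big)=\sum_jw_jF(t_j),
\]
with coefficients independent of $F$ and
\[
|b_\ell|=\frac N{\pi C_N|P''(e(\tau_\ell))|},\qquad|w_j|=\frac N{|P'(e(t_j))|}.
\]
Taking $F=e(-k\,\cdot)$ gives $\sqrt N(\bW\bu)_k=\sum_jw_je(-kt_j)$. For $\delta$-separated points, the large sieve~\cite{Mont} states that
\[
\sum_{|k|\le n}\Big|\sum_jw_je(-kt_j)\Big|^2\le(N+\delta^{-1})\sum_j|w_j|^2 .
\]
Here $\delta\gtrsim1/N$, which completes the proof.
\end{proof}

\subsection{The First Example}

Let $\Delta=1/(n+1+\eta)$. Take $n$ consecutive source cells of length $\Delta$, with $\mu=2/\Delta$ on them. The remaining arc has length $(1+\eta)\Delta$. Give it mass $2$, spread uniformly, and cut it into two empty cells. Choose the midpoints of all cells.

The density $\mu$ equals the constant $2/\Delta$ minus $2\eta$ times the uniform probability density of the remaining arc. Thus $U^\mu=2\eta L+O(1)$ on that arc, while $U^\mu=O(1)$ at the source farthest from it. Lemma~\ref{lem:test} gives $\|\bW\bu\|_2\lesssim N^{-2\eta}$ and $\|\bu\|_\infty\gtrsim1$. Rescaling $\bu$ proves the first part.

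\subsection{The Second Example}

\emph{The density.}
Suppose first that $\beta>\beta_*(\rho)$. Choose $\rho'<\rho$ and $\beta'<\beta$ so close to $\rho$ and $\beta$ that $\beta'>\beta_*(\rho')$ and $\gamma(\beta',\rho')>\gamma-\varepsilon$. Let $h$ and $x_0$ be given by Lemma~\ref{lem:profile} for $(\beta',\rho')$. For small $\delta>0$, let $\varphi$ be the convolution of $h$ with a smooth probability density supported in $[-\delta/2,\delta/2]$. Put $\cI=[-x_0+\delta,x_0-\delta]$. With a constant $C_1$ independent of $\delta$,
\begin{equation}\label{eq:phi}
\begin{aligned}
\varphi(t)&\ge(\gamma-\varepsilon)/2-C_1\delta&&\text{for }|t|\le\delta,\\
\varphi(t)&\le C_1\delta&&\text{for }|t|\ge x_0-2\delta,\\
\varphi(t)&=-1/2&&\text{for }|t|\ge\rho/2-\delta.
\end{aligned}
\end{equation}
If $\beta\le\beta_*$, take $\cI=\emptyset$ and $x_0=0$. Let $\varphi\le0$ be any smooth function that vanishes for $|t|\le\delta$ and equals $-\frac12$ for $|t|\ge\rho/2-\delta$. Then~\eqref{eq:phi} holds again, with $C_1=1$.

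Define
\[
\psi=-\frac1\pi\,\partial_y(p_y*\varphi)\big|_{y=0},\qquad\mu=N+1+L\psi .
\]
The Fourier coefficients of $\psi$ are $2|k|$ times those of $\varphi$. Those of $\log|1-e(t)|$ are $-1/(2|k|)$ for $k\ne0$. So $\mu$ has mass $N+1$, and
\begin{equation}\label{eq:Umu}
U^\mu(e(t))=-L\varphi(t)+L\textstyle\int\varphi .
\end{equation}
By Lemma~\ref{lem:profile}, $\psi=2\beta'$ on $\cI$. Hence $\mu\le2/\Delta_N$ on $\cI$ for large $N$.

\emph{The cells.}
Starting at $-\rho/2$, lay down $\lfloor\rho n\rfloor$ source cells from left to right. Insert empty cells among them so that every maximal run of source cells either lies in $\cI$ or has at most $N/L^3$ cells. This takes $O(L^3)$ empty cells, each outside $\cI$ or within $O(1/N)$ of an endpoint of $\cI$. The last source cell ends at $\rho/2+o(1)$. The rest of the torus has integer mass, and we cut it into empty cells.

\emph{The points.}
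Start from the midpoints of the cells, which are within $O(L/N^3)$ of the barycenters. In a run contained in $\cI$, they are already $\Delta_N$-separated. In any other run, adjacent midpoints are at least $2/\max\mu\ge\Delta_N-C_2L/N^2$ apart, for some constant $C_2$. Move the $j$th point of such a run to the right by $jC_2L/N^2$. This restores the separation, and moves each point by only $O(1/(NL^2))$. Sources in different runs are at least $(3-o(1))/N$ apart. Therefore $\Delta(\btau)\ge\Delta_N$, and Lemma~\ref{lem:test} applies.

\emph{The estimate.}
Rescale $\bu$ to remove the constant in~\eqref{eq:Umu}. Then $|b_\ell|\asymp N^{\varphi(\tau_\ell)}$, and by~\eqref{eq:phi},
\[
\|\bW\bu\|_2^2\lesssim\sum_jN^{2\varphi(t_j)}\lesssim L^3N^{2C_1\delta}+N\cdot N^{-1}.
\]
There are $\gtrsim N$ sources in $|t|\le\delta$, and each of them satisfies
\[
\frac{|b_\ell|}{\|\bW\bu\|_2}\gtrsim L^{-3/2}N^{(\gamma-\varepsilon)/2-2C_1\delta}.
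\]
Choosing $\delta<\varepsilon/(4C_1)$ and normalizing $\bu$ completes the proof. \qed

\section{Conclusion and Future Work}\label{sec:concl}

The individual parameters of the super-resolution problem remain stable at the critical separation, where the FIM is already unstable in the worst case. The largest admissible value of $1/\Delta-n$ is $1$ when up to $n$ sources are allowed, and $(\beta_*(\rho)+o(1))\log N$ when up to $\rho n$ are allowed, for fixed $0<\rho<1$. In the latter case, \eqref{eq:gamma} gives the exact exponent in the rest of the logarithmic window.

Three questions remain open. We did not optimize the constant in Theorem~\ref{thm:crit}. At $\beta=\beta_*$ we prove $\cB_N=N^{o(1)}$, but do not decide whether $\cB_N$ is bounded. Finally, our results concern the CRLB, and do not provide an estimator that attains it in this window.

\end{document}
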